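\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{The IMP game with coins: Solomonoff completeness for Turing machines, and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solomonoff's predictor learns every computable random source of complexity $K$
with total expected squared error $O(K)$, and no computable predictor can do the
same. We show that a probabilistic Turing machine can, when it plays the Iterated
Matching Pennies (IMP) game of Brand and Dowe, in which failure to halt counts as
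a move, and is shown both players' past moves and its own past coin tosses.
We prove that (1) one machine attains the $O(K)$ bound against all halting
opponents; (2) one machine has almost surely finite total error against all
probabilistic Turing machines, halting or not, including those that react to it;
(3) against nonadaptive opponents that need not halt, the best possible total
expected error is $2^{\Theta(K)}$; (4) against opponents of logarithmic
complexity, the best possible error over $n$ rounds is $n^{1/3+o(1)}$.
If the machine sees only the opponent's moves, or only its wins and losses, some
halting opponent forces infinite expected error.
\end{abstract}

\begin{keyword}
Turing machine \sep matching pennies \sep Solomonoff induction \sep completeness
\sep lower semicomputable \sep learnability \sep adversarial learning
\end{keyword}
\end{frontmatter}

\section{Introduction}

A prediction method is \textbf{complete} if its probabilities converge to those of
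whichever computable source generates the data. This paper asks whether a Turing
machine can be complete, and how quickly it can converge.

The benchmark is Solomonoff's theorem \cite{Solomonoff1978}. Let bits be drawn
from a computable measure $\mu$ of prefix complexity $K(\mu)$. Let $p_t$ be the
true conditional probability that the $t$'th bit is $1$, and $q_t$ the probability
given by the universal predictor. Then
\[
E\sum_{t=1}^{\infty}(q_t-p_t)^2\le\frac{\ln 2}{2}K(\mu)+O(1).
\]
That predictor is incomputable, and Solomonoff stressed that every complete one
must be \cite{Solomonoff2011}.

Brand and Dowe \cite{BD} took up this conflict in their Iterated Matching Pennies
(IMP) game. A player there is a Turing machine that is restarted in every round.
Its move is $1$ if it accepts, and $0$ if it rejects or runs forever. They showed
that one machine, the pursuer, learns to copy every deterministic machine. Their
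method discards a hypothesis at its first mistake. It therefore does not apply to
random sources, which are the subject of Solomonoff's theorem, and its mistake
bound is exponential in the length of the opponent's program.

We study the game with coins on both sides. Now $p_t$ and $q_t$ are the
probabilities with which the opponent and the pursuer play $1$ in round $t$, and
\[
\Err_n=\sum_{t=1}^{n}(q_t-p_t)^2\qquad(1\le n\le\infty).
\]
The pursuer is shown the past moves of both players and keeps its own past coin
tosses. We write $K$ for the prefix complexity of the opponent's machine.

We begin with opponents that halt. Here Solomonoff's bound holds up to a constant
factor.

\begin{thm}\label{T:halting}
There is a pursuer with $E(\Err_\infty)=O(K)$ against every halting opponent.
The same pursuer has $E(\Err_\infty)=O(K(\mu))$ on bits drawn from any computable
measure $\mu$.
\end{thm}

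Next, allow the opponent to use non-halting too. It can then do things that no
computable measure can. For example, it can output the digits of Chaitin's
$\Omega$, on which Solomonoff's predictor does not converge. A Turing machine
still learns it.

\begin{thm}\label{T:all}
There is a pursuer that has $\Err_\infty<\infty$ with probability $1$ against
every opponent. In particular, $q_t-p_t\to0$ with probability $1$.
\end{thm}

The remaining question is the cost. By Solomonoff's argument, the (incomputable)
Bayesian mixture of all opponents has expected error $O(K)$. A Turing machine can
match this against deterministic opponents, whether or not they halt
(Theorem~\ref{T:det}). When randomness and non-halting are combined, however, the
cost to a machine becomes exponential, even if the opponent ignores the pursuer.

\begin{thm}\label{T:exp}
(a) There is a pursuer with $E(\Err_\infty)=O(2^{21K})$ against every nonadaptive
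opponent.

(b) For every pursuer and every large enough $k$, some nonadaptive opponent with
$K\le k$ forces $E(\Err_\infty)=\Omega(2^{k/2}/k)$.
\end{thm}

As a function of the number of rounds, we determine the exponent exactly.

\begin{thm}\label{T:cube}
(a) There is a pursuer with $E(\Err_n)=O(n^{1/3}\log^5n)$ for every $n\ge2$ and
every opponent with $K\le\log^2n$.

(b) For every pursuer and every large enough $n$, some nonadaptive opponent with
$K\le\log n$ forces $E(\Err_n)=\Omega(n^{1/3})$.
\end{thm}

Throughout, $\log$ is to base $2$. Constants in the lower bounds may depend on the
pursuer, and each upper bound uses its own pursuer. These results do not
contradict Solomonoff's remark: as in \cite{BD}, the game itself settles whether a
machine halts, and we are measuring what a machine can do with that feedback.

Section~\ref{S:matching} defines the game, collects three tools and reviews
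earlier work. Section~\ref{S:halting} treats halting opponents,
Section~\ref{S:adversarial} general ones, and Section~\ref{S:conventional}
nonadaptive ones, including the lower bounds. Section~\ref{S:feedback} shows that
Theorem~\ref{T:halting} fails under weaker feedback.

\section{Matching Pennies with coins}\label{S:matching}

We denote the pursuer's move in round $t$ by $x_t$ and the opponent's by $y_t$.
(In \cite{BD} these are $O_=(t)$ and $O_{\ne}(t)$.) The pursuer loses the round
when $\delta_t=x_t\oplus y_t$ is $1$. The \emph{history} after $t$ rounds is
$h_t=(x_1,y_1,\ldots,x_t,y_t)$. A \emph{tape} is an infinite sequence of
independent fair bits.

\begin{defi}\label{D:game}
An \textbf{opponent} is a probabilistic Turing machine. In round $t$ it is run on
$h_{t-1}$ with a fresh tape, and $y_t=1$ if and only if it accepts. Its acceptance
probability on $h$ is $p(h)$, and $p_t=p(h_{t-1})$. It is \textbf{halting} if it
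halts with probability $1$ on every history, \textbf{deterministic} if it ignores
its tape, and \textbf{nonadaptive} if $p(h_t)$ depends only on $y_1,\ldots,y_t$.

A \textbf{pursuer} is a Turing machine that in round $t$ receives $h_{t-1}$, its
earlier tapes $\rho_1,\ldots,\rho_{t-1}$ and a fresh tape $\rho_t$. Its move is
$x_t=1$ if and only if it accepts. We let $\F_t$ be generated by
$h_t,\rho_1,\ldots,\rho_t$, and put $q_t=\Prob(x_t=1\mid\F_{t-1})$.
\end{defi}

The functions $p$ that arise are exactly the lower semicomputable functions from
histories to $[0,1]$. We fix an optimal prefix-free machine $\U$, and call the
strings in its domain \emph{programs}. The complexity $K$ of an opponent is the
length of a shortest program that outputs its code.

Although a pursuer is restarted in each round, we may describe it as keeping a
state. In each round our algorithms select one possibly infinite computation, and
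accept if it accepts. They then update the state using $x_t$, $y_t$ and, if
$x_t=1$, the transcript of that computation. Selection and update terminate with
probability $1$. The state can therefore be rebuilt from the input, by replaying
the earlier rounds and repeating a selected computation only where $x_t=1$.

In particular, the pursuer can \textbf{ask} a $\Sigma^0_1$ question by searching
for a witness, and read the answer from $x_t$ afterwards. This spoils its move.
However, if it asks only with probability $\gamma$, then $q_t$ moves by at most
$\gamma$, at a cost of order $\gamma^2$.

Our first tool is the counting argument used in \cite[Theorem~4]{BD}, which is
familiar from the theory of bounded queries \cite{BGGO}.

\begin{lemma}\label{L:census}
Given $m$ lower semicomputable numbers in $[0,1]$ and an integer $w\ge1$, a
pursuer can compute them all to within $1/w$ by asking $\lceil\log(mw+1)\rceil$
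questions.
\end{lemma}

\begin{proof}
Consider the $mw$ statements ``the $j$'th number exceeds $l/w$'', for
$1\le l\le w$. The assertion that at least $r$ of them hold is $\Sigma^0_1$, so
binary search finds how many hold. Enumerate true statements until that many have
appeared.
\end{proof}

We call this procedure a \textbf{census}. The other two tools are standard
martingale estimates. Write $\ell_t(g)=(y_t-g)^2$, and note that
$|\ell_t(g)-\ell_t(g')|\le2|g-g'|$ on $[0,1]$.

\begin{lemma}\label{L:score}
Let $\pi_i>0$ with $\sum_i\pi_i\le1$, and let $g_{i,t}\in[0,1]$ be
$\F_{t-1}$-measurable. Put
\[
D_i(n)=\sum_{t\le n}(g_{i,t}-p_t)^2,\qquad
R_i(n)=\sum_{t\le n}\bigl(\ell_t(g_{i,t})-\ell_t(p_t)\bigr).
\]
Let $\xi\ge0$ be the least number such that, for all $i$ and $n$,
\[
|R_i(n)-D_i(n)|\le\tfrac12D_i(n)+\ln(1/\pi_i)+\xi .
\]
Then $\Prob(\xi>z)\le2e^{-z}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
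The increments of $R_i-D_i$ are $2(p_t-g_{i,t})(y_t-p_t)$. By Hoeffding's lemma,
both processes $\exp(\pm(R_i-D_i)-D_i/2)$ are supermartingales. By the maximal
inequality, each ever exceeds $e^z/\pi_i$ with probability at most $\pi_ie^{-z}$.
Sum over $i$.
\end{proof}

\begin{lemma}\label{L:hazard}
Let $A_t\in\F_t$ and $\alpha_t=\Prob(A_t\mid\F_{t-1})$. For every $a\ge1$ and
$z\ge0$,
\[
\Prob\Bigl(\exists b:\ \sum_{t=a}^{b}\bigl(\tfrac12\alpha_t-1_{A_t}\bigr)\ge z\Bigr)\le e^{-z}.
\]
\end{lemma}

\begin{proof}
The exponential of the sum is a supermartingale, because
$1-\alpha(1-1/e)\le e^{-\alpha/2}$.
\end{proof}

The contest between a predictor and an avoider goes back to Scriven
\cite{Scriven}, and its history is traced in \cite{BD}. That paper considers
feedback of both moves as a preliminary case in the proof of its Theorem~4. It
also considers probabilistic pursuers of deterministic sequences, in its
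Corollary~4.1.

The diagonal argument against computable complete predictors is Putnam's
\cite{Putnam}. Semicomputability of Solomonoff's prior does not avoid it, since
the prior's \emph{conditional} probabilities are not lower semicomputable; see
Leike and Hutter \cite[Theorem~6]{LH}, Sterkenburg \cite{Sterkenburg} and Belot
\cite{Belot}. Known remedies restrict the class, for instance to primitive
recursive forecasters \cite{Leshem}, or give every machine unlimited access to a
reflective oracle \cite{LTF}. Here the class of machines is unrestricted, $q_t$ is
lower semicomputable from the pursuer's input, and all information about halting
must come through the moves of the game.

We also borrow halving \cite{BF}, sleeping experts \cite{FSSW}, weighted averaging
for square loss \cite{KW}, and the practice of deriving lower bounds in
computability from finite games \cite{MMSV}. Asking at rate $\gamma$ for a cost of
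$\gamma^2$ is analogous to the square-root law of covert communication \cite{BGT}.

\section{Halting Turing machines}\label{S:halting}

The difficulty with a halting opponent is to know how long to wait for each
hypothesis. Let $\BB(m)$ be the largest integer output by a program of length at
most $m$ (or $0$ if there is none). It can be computed from the first $m$ digits
of $\Omega$, the halting probability of $\U$ \cite{Chaitin}. Given these digits
$w$, the next digit costs one question, namely ``$\Omega>0.w1$?''.

Reading digits at a square-summable rate costs $O(1)$ in total, but the pursuer
may err for more than $K^2$ rounds before it has $K$ of them. We therefore add an
alarm, which speeds up the reading when some program has predicted much better
than the pursuer. Checking the alarm is free while it is silent, provided the
check is made in a round in which the pursuer meant to play $0$.

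\begin{proof}[Proof of Theorem~\ref{T:halting}]
Regard the output of each program $i$ as the code of a partial computable function
$g_i$ from histories to $\mathbb{Q}\cap[0,1]$, and write $g_{i,t}=g_i(h_{t-1})$.
We construct a pursuer with the following property, for an arbitrary function $p$.
If $g_e$ is total, $k=|e|+2$ and $\eta=\sum_t|g_{e,t}-p_t|$, then
\begin{equation}\label{Eq:general}
E(\Err_\infty)=O(k+E\eta).
\end{equation}

This implies the theorem. For a halting opponent, let $g_e$ approximate $p_t$ to
within $2^{-t}$. For a computable measure and $y=y_1\cdots y_{t-1}$, let $g_e$
approximate $(\mu(y1)+4^{-t})/(\mu(y)+2\cdot4^{-t})$ to within $2^{-t}$. Then
$|g_{e,t}-p_t|\le2^{-t}+4^{-t}/\mu(y)$, whose expectation is at most $2^{1-t}$.
In both cases $E\eta\le2$, and $|e|$ exceeds the complexity by $O(1)$.

\emph{The forecast.} The pursuer keeps the number $m$ of digits of $\Omega$ read
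so far, and a target $M$. Initially $m=0$ and $M=1$. A round that starts with
$m<M$ is \emph{forced}. Let $\gamma_t=t^{-3/5}/4$.

A program $i$ is \emph{available} in round $t$ if $|i|\le m$ and both $\U(i)$ and
$g_{i,t}$ are computed within $\BB(m)$ steps. One additional forecaster, $*$,
predicts $g_{*,t}=1-\sqrt{\gamma_t}$ and is available exactly in the unforced
rounds. Put $\pi_i=2^{-|i|-1}$ and $\pi_*=1/2$.

For each forecaster $i$ and each $a\ge1$ there is an expert $(i,a)$, of initial
weight $\pi_i/(a(a+1))$. It is awake in those rounds $t\ge a$ in which $i$ is
available, and then predicts $g_{i,t}$. Finitely many experts are awake in each
round. Let $f_t$ be the weighted mean of their predictions, or $1/2$ if there are
none. After the round, each awake weight is multiplied by
$\exp\bigl((\ell_t(f_t)-\ell_t(g_{i,t}))/2\bigr)$.

Since $g\mapsto\exp(-\ell_t(g)/2)$ is concave on $[0,1]$, the total weight never
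increases, and so no weight exceeds $1$. Hence, for all $i$ and $a\le b$,
\begin{equation}\label{Eq:sleep}
\sum_{\substack{a\le t\le b\\ i\text{ available}}}
\bigl(\ell_t(f_t)-\ell_t(g_{i,t})\bigr)\le2\ln\frac{a(a+1)}{\pi_i}.
\end{equation}

\emph{The move.} The \emph{alarm} in round $t$ is the following $\Sigma^0_1$
statement: there are a program $i$ and an $n<t$ such that
$g_{i,1},\ldots,g_{i,n}$ are defined and
\[
\sum_{r\le n}\bigl(\ell_r(f_r)-\ell_r(g_{i,r})\bigr)>|i|+M .
\]
The pursuer follows Algorithm~\ref{A:halting}.

\begin{algorithm}[ht]
\caption{Round $t$ against halting opponents}\label{A:halting}
\begin{algorithmic}[1]
\State Compute $f_t$.
\If{$m<M$}
\State \emph{Read}: ask for the next digit of $\Omega$, and increase $m$ by $1$.
\Else
\State With probability $\gamma_t$, \emph{read} as above.
\State With probability $(1-2\gamma_t)f_t$, accept.
\State With the remaining probability, \emph{check}: ask whether the alarm holds,
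and double $M$ if it does.
\EndIf
\end{algorithmic}
\end{algorithm}

Let $c_t$ be the conditional probability of a check. In unforced rounds,
$c_t\ge\gamma_t+(1-f_t)/2$. By Lemma~\ref{L:hazard} and a union bound, there is a
random $\zeta\ge0$ with $\Prob(\zeta>z)\le2\exp(-z)$ such that, for all $a\le b$,
\begin{align}
\#\{\text{reads in }[1,b]\}&\ge b^{2/5}/8-\zeta,\label{Eq:reads}\\
\sum_{t=a}^{b}c_t&\le2\bigl(\#\{\text{checks in }[a,b]\}+\ln(a(a+1))+\zeta\bigr).\label{Eq:checks}
\end{align}
Put $\kappa=k+\zeta$.

\emph{Step 1: $e$ becomes available.} The time needed to compute $\U(e)$, and
$g_e$ on all histories of fewer than $t$ rounds, is the output of a program of
length $k+2\log t+O(1)$. Thus $e$ can be unavailable in round $t$ only if
$m<k+2\log t+O(1)$. By \eqref{Eq:reads} there is a last round, $\sigma$, in which
$e$ is unavailable, and $\sigma=O(\kappa^{5/2})$. In that round $m=O(\kappa)$.

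Since $M$ is doubled only when $m\ge M$, we always have $M\le\max(1,2m)$. So up to
round $\sigma$ we have $M=O(\kappa)$, there are $O(\kappa)$ forced rounds, and
$O(\log\kappa)$ checks are answered positively.

\emph{Step 2: $f$ predicts almost as well as $g_e$.} Let $a$ be the last round up
to $\sigma$ with a negatively answered check, or $a=1$ if there is none. By the
definition of the alarm,
\[
\sum_{t<a}\bigl(\ell_t(f_t)-\ell_t(g_{e,t})\bigr)=O(\kappa).
\]
Let $J$ be the set of unforced rounds in $[a,\sigma]$. This interval contains
$O(\log\kappa)$ checks, so \eqref{Eq:checks} gives
\[
\sum_{t\in J}(\gamma_t+1-f_t)=O(\log\kappa+\zeta).
\]
Expanding the squares shows that
\[
\ell_t(f_t)-\ell_t(g_{*,t})\ge2(1-y_t)\sqrt{\gamma_t}-2(1-f_t)-\gamma_t .
\]
Summing over $J$ and applying \eqref{Eq:sleep} to $*$, we obtain
\[
\sum_{t\in J}(1-y_t)=O\bigl(\gamma_\sigma^{-1/2}(\log\kappa+\zeta)\bigr)
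=O\bigl(\kappa^{3/4}(\log\kappa+\zeta)\bigr).
\]
As $\ell_t(f_t)\le(1-y_t)+(1-f_t)$, the total loss of $f$ on $[a,\sigma]$, forced
rounds included, is $O(\kappa(1+\zeta))$. For the rounds after $\sigma$, apply
\eqref{Eq:sleep} to the expert $(e,\sigma+1)$. Adding the three parts gives, for
all $n\ge\sigma$,
\begin{equation}\label{Eq:regret}
\sum_{t\le n}\bigl(\ell_t(f_t)-\ell_t(p_t)\bigr)\le O(\kappa(1+\zeta))+2\eta .
\end{equation}

\emph{Step 3: from $f$ to $q$.} Apply Lemma~\ref{L:score} to $f$, with weight
$1/2$, and to the programs, with weights $\pi_i$ and with undefined values
replaced by $0$. By \eqref{Eq:regret}, the sum $D=\sum_t(f_t-p_t)^2$ has
expectation $O(k+E\eta)$. The lemma also gives, for all programs $i$ and all $n$,
\[
R_f(n)-R_i(n)-|i|\le\tfrac32D+2\xi+2 .
\]
Hence $M$ never exceeds $3D+4\xi+4$. This bounds both the number of forced rounds
and the number of positive checks in the entire game.

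In an unforced round, $|q_t-f_t|\le2\gamma_t+s_t$, where $s_t$ is the conditional
probability of a positive check. Now $\sum_t\gamma_t^2<\infty$, and
$E\sum_ts_t^2\le E\sum_ts_t$, which is the expected number of positive checks.
This proves \eqref{Eq:general}.
\end{proof}

The order $K$ is optimal. Let the opponent output a fixed string of $k$ bits and
then zeros. It has complexity $O(k)$, and averaged over all such strings every
pursuer has error at least $k/4$.

\section{Adversarial learning}\label{S:adversarial}

We now drop the assumption that the opponent halts. For deterministic opponents
this does no harm, because halving can be carried out with an R.E.\ set of
hypotheses.

\begin{thm}\label{T:det}
There is a deterministic pursuer that loses at most $K$ rounds against every
deterministic opponent.
\end{thm}

\begin{proof}
Give each program $i$ the mass $2^{-|i|}$, and run the machine it describes with an
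all-zero tape. After $d$ losses, the pursuer holds an R.E.\ set $V$ of programs, of
mass at most $2^{-d}$, which contains every program for the opponent. Initially
$V$ is the set of all programs.

The pursuer accepts once it finds a finite set $F\subseteq V$, of mass above
$2^{-d-1}$, all of whose machines accept the current history. If it accepts and
loses, it removes $F$ from $V$. If it fails to accept and loses, it keeps only
those members of $V$ that accept this history. In both cases $V$ remains R.E.,
keeps the opponent's programs, and has mass at most $2^{-d-1}$. Therefore
$2^{-K}\le2^{-d}$ at all times.
\end{proof}

A probabilistic hypothesis cannot in general be refuted in one round, and the
pursuer cannot compute how well it has fitted the past. Censuses supply this
information, with a delay.

\begin{proof}[Proof of Theorem~\ref{T:all}]
Let $\T_1,\T_2,\ldots$ be a computable list in which every opponent appears
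infinitely often. Let $p_{i,t}$ be the probability that $\T_i$ accepts $h_{t-1}$.

From the end of round $1$ onwards, the pursuer conducts one census after another.
A census begun after round $n$ computes $p_{i,t}$, for all $i,t\le n$, to within
$1/(2n)$. It therefore yields numbers $\hat L_i$ within $1$ of
$\sum_{t\le n}\ell_t(p_{i,t})$. The pursuer plays $0$ in round $1$ and then
follows Algorithm~\ref{A:all}, again with $\gamma_t=t^{-3/5}/4$.

\begin{algorithm}[ht]
\caption{Round $t$ against arbitrary opponents}\label{A:all}
\begin{algorithmic}[1]
\State With probability $\gamma_t$, ask the next question of the current census.
\State Otherwise, run $\T_i$ on $h_{t-1}$, where $i$ is the least undiscarded index.\label{Step:run}
\State If the census is now complete, discard each $i\le n$ that has
$\hat L_i>\hat L_j+i+j$ for some $j\le n$, and begin a new census.
\end{algorithmic}
\end{algorithm}

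Since $\sum_t\gamma_t=\infty$, with probability $1$ infinitely many censuses are
completed. Apply Lemma~\ref{L:score} with $\pi_j=2^{-j}$. If $\T_e$ is the
opponent, then in every census
\[
\hat L_e-\hat L_j\le2-R_j(n)\le2+j+\xi .
\]
A copy of the opponent with $e\ge\xi+2$ is therefore never discarded, and the least
undiscarded index settles on some $i\le e$.

Since $i$ survives all comparisons with $e$, we have $R_i(n)\le i+e+2$ for
infinitely many $n$. Lemma~\ref{L:score} gives $\sum_t(p_{i,t}-p_t)^2<\infty$.
Finally, $|q_t-p_{i,t}|\le\gamma_t$ for all large $t$, and
$\sum_t\gamma_t^2<\infty$.
\end{proof}

A pursuer that wants to win rounds can use the same method to do as well, on
average, as if it were told $p_t$.

\begin{cor}
There is a pursuer such that, against every opponent and with probability $1$,
\[
\frac1n\sum_{t\le n}\bigl(\delta_t-\min(p_t,1-p_t)\bigr)\longrightarrow0 .
\]
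\end{cor}

\begin{proof}
In Step~\ref{Step:run}, accept if and only if $p_{i,t}>1/2$, which is a
$\Sigma^0_1$ condition. The proof that $p_{i,t}-p_t\to0$ is unaffected. The
probability of losing round $t$ exceeds $\min(p_t,1-p_t)$ by at most
$2|p_{i,t}-p_t|+\gamma_t$. Apply the strong law for bounded martingale differences.
\end{proof}

To obtain a rate, we balance the cost of asking, $n\gamma^2$, against the delay,
which is about $1/\gamma$.

\begin{proof}[Proof of Theorem~\ref{T:cube}(a)]
For $b\ge1$, stage $b$ consists of the $N=2^b$ rounds $t$ with $N\le t<2N$. Put
$\gamma=N^{-1/3}$, $\kappa=9b^2$ and $\Lambda=\kappa+b+1$. The stage starts with
the set $V$ of all strings of length at most $\kappa$. The string $i$ stands for
the machine that computes $\U(i)$ and runs the result, and $p_{i,t}$ is its
acceptance probability.

With probability $\gamma$ the pursuer asks a census question. Otherwise it runs a
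uniformly random member of $V$. Each census estimates to within $1$ the loss of
every member of $V$ over the rounds of this stage that precede the census. By
Lemma~\ref{L:census}, we may take every census to use exactly $m=O(b^2)$ questions.
When one ends, the pursuer deletes each $i$ with
$\hat L_i>\min_{j\in V}\hat L_j+\Lambda+2$, and begins the next.

Suppose that $K\le\kappa$. Apply Lemma~\ref{L:score} to the rounds of the stage,
with $\pi_i=2^{-\kappa-1}$. Except with probability $2\exp(-b)+N\exp(-2b)$, we have
$\xi\le b$, and every $\lceil2b/\gamma\rceil$ consecutive rounds of the stage
contain a question. The exceptional event contributes $O(1)$ to the expected error.

Outside this event, each census lasts at most $\tau=m\lceil2b/\gamma\rceil$ rounds,
and $R_i\ge D_i/2-\Lambda$ throughout. So the opponent is never deleted. A machine
that survives a census had $R_i\le\Lambda+4$, and hence $D_i\le4\Lambda+8$, when
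that census began. Consequently, the sum of $(p_{i,t}-p_t)^2$ over all rounds in
which $i\in V$ is at most $W=4\Lambda+8+2\tau=O(b^3N^{1/3})$.

List the machines by the time they spend in $V$, longest first. While the $j$'th is
present, $|V|\ge j$. By convexity, the error in the stage is at most
\[
2N\gamma^2+2\sum_t\frac1{|V_t|}\sum_{i\in V_t}(p_{i,t}-p_t)^2
\le2N^{1/3}+2W\sum_{j<2^{\kappa+1}}\frac1j=O(b^5N^{1/3}),
\]
where $V_t$ is the set in use in round $t$.

If $K\le\log^2n$, this applies to every stage with $b\ge\frac13\log n$. At most
$2n^{1/3}$ rounds precede these stages. Summing over $b\le\log n$ completes the
proof.
\end{proof}

\section{Conventional learnability}\label{S:conventional}

The delays in the previous section grow without bound. A hypothesis that first goes
wrong very late can therefore do a great deal of damage, and those proofs give no
bound on $E(\Err_\infty)$.

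For nonadaptive opponents we use a different method, which asks no questions at
all. The pursuer only ever imitates hypotheses, and it remembers the longest
accepting computation it has performed. It then judges every hypothesis as though
longer computations never halt. If much acceptance probability lay beyond this
record, the record would probably have been broken.

\begin{proof}[Proof of Theorem~\ref{T:exp}(a)]
For $i\ge1$, let $\T_i$ apply $\U$ to the $i$'th binary string and run the
resulting machine on the history, with the pursuer's moves replaced by zeros. Let
$p_{i,t}$ be the probability that $\T_i$ accepts in round $t$, and let $p^s_{i,t}$
be the (computable) probability that it does so within $s$ steps. The opponent
satisfies $p_t=p_{e,t}$ for some $e<2^{K+1}$. Put $\pi_i=1/(i(i+1))$.

The pursuer follows Algorithm~\ref{A:record}, starting with $T=0$. The leader can
be computed because $S_1\le t$, so only indices with $i^{20}\le t$ compete.

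\begin{algorithm}[ht]
\caption{Round $t$ against nonadaptive opponents}\label{A:record}
\begin{algorithmic}[1]
\State Let $S_i=i^{20}+\sum_{r<t}\ell_r(p^T_{i,r})$ and $\Gamma_i=1+S_i-\min_jS_j$.
\State Let the \emph{leader} be the least $j$ that minimises $S_j$.
\State Draw $i$ with probability $\pi_i$.
\State Keep $i$ with probability $\Gamma_i^{-2/3}$; otherwise replace it by the leader.
\State Run $\T_i$. If it accepts after $s$ steps, accept and set $T\gets\max(T,s)$.
\end{algorithmic}
\end{algorithm}

The sequence $y$ is independent of the pursuer's tapes, and until the end of the
proof we condition on it. This fixes all the $p^s_{i,t}$, as well as the quantities
$D_i$, $R_i$ and $\xi$ of Lemma~\ref{L:score}. For a large absolute constant $C$,
put
\[
B=C(e^{20}+\xi),\qquad W_i(t)=B+i^{20}+D_i(t-1),\qquad
G_i(t)=\sum_{r<t}\bigl(p_{i,r}-p^{T}_{i,r}\bigr).
\]
Here $e$ is the opponent's index, and $T$ has its value at the start of round $t$.
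Thus $G_i$ is the acceptance probability that the pursuer has overlooked.

Let $\tilde S_i=S_i-\sum_{r<t}\ell_r(p_r)$. This is within $2G_i$ of
$i^{20}+R_i(t-1)$. Since $\ln(1/\pi_i)\le i^{20}/2+1$, Lemma~\ref{L:score} gives
\begin{equation}\label{Eq:sandwich}
\tfrac12W_i-B-2G_i\le\tilde S_i\le\tfrac32W_i+2G_i .
\end{equation}
Let $Y_t=\sup_j\max(0,G_j(t)-W_j(t)/8)$. Then $\tilde S_i\le\frac74W_i+2Y_t$, and
$\tilde S_j\ge-B-2Y_t$ for every $j$. So in round $t$,
\begin{equation}\label{Eq:gap}
\Gamma_i\le3W_i(t)+4Y_t .
\end{equation}

\emph{Step 1: little is overlooked.} We show by induction on $t$ that
\begin{equation}\label{Eq:tail}
\Prob(G_i(t)>v)\le v^{-10}\qquad\text{for all $i$ and all $v\ge W_i(t)/8$.}
\end{equation}
For $t=1$ we have $G_i=0$. Assume the claim for all $r<t$. For such $r$ and any
$w>0$,
\begin{equation}\label{Eq:Y}
\Prob(Y_r>w)\le\sum_{j\ge1}(w+j/8)^{-10}\le w^{-9}.
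\end{equation}

Fix $i$ and $v$. Let $s$ be the largest integer for which the numbers
$u_r=p_{i,r}-p^s_{i,r}$ satisfy $\sum_{r<t}u_r>v$. (The sum decreases to $0$ as $s$
grows. If no $s$ qualifies, there is nothing to prove.) Let $A_r$ be the event that
the machine run in round $r$ accepts after more than $s$ steps. If $G_i(t)>v$, then
no $A_r$ with $r<t$ has occurred. The conditional probability of $A_r$ is at least
$\pi_i\Gamma_i^{-2/3}u_r$, with $\Gamma_i$ evaluated in round $r$.

Call $r$ \emph{good} if $Y_r\le v^{6/5}$. We have $i^{20}\le W_i(r)\le8v$. So in a
good round, \eqref{Eq:gap} gives
\[
\pi_i\Gamma_i^{-2/3}\ge\tfrac12(8v)^{-1/10}(28v^{6/5})^{-2/3}\ge v^{-9/10}/25 .
\]
By \eqref{Eq:Y} and Markov's inequality, the good rounds carry at least half of
$\sum_{r<t}u_r$, except with probability $2v^{-54/5}$. When they do, the
conditional probabilities of the $A_r$ add up to at least $v^{1/10}/50$. By
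Lemma~\ref{L:hazard},
\[
\Prob(G_i(t)>v)\le2v^{-54/5}+\exp(-v^{1/10}/100).
\]
As $v\ge C/8$, this is at most $v^{-10}$ if $C$ is large enough. This proves
\eqref{Eq:tail}.

\emph{Step 2: the error.} Let $d_{i,t}=p_{i,t}-p_t$, and let $j$ be the leader in
round $t$. By the Cauchy--Schwarz inequality, and because $\Gamma_j=1$,
\[
(q_t-p_t)^2\le2\Bigl(\sum_i\pi_i\Gamma_i^{-2/3}|d_{i,t}|\Bigr)^2+2d_{j,t}^2
\le4\sum_i\Gamma_i^{-4/3}d_{i,t}^2 .
\]

Take first the pairs $(i,t)$ with $W_i(t)\ge64B$. We have $W_e\le2B$. So by
\eqref{Eq:tail}, with probability $1-O(W_i^{-10})$ both $G_i\le W_i/8$ and
$G_e\le W_i/32$. In that case \eqref{Eq:sandwich} yields
\[
\Gamma_i\ge\tilde S_i-\tilde S_e\ge W_i/4-4B-W_i/16\ge W_i/8 .
\]
Hence $E(\Gamma_i^{-4/3})=O(W_i(t)^{-4/3})$. Since
$W_i(t+1)-W_i(t)=d_{i,t}^2\le1$, comparison with an integral gives
$\sum_td_{i,t}^2W_i(t)^{-4/3}=O(i^{-20/3})$. These pairs therefore contribute
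$O(1)$ in total.

The remaining pairs have $i<(64B)^{1/20}$, and for each such $i$ their terms
$d_{i,t}^2$ add up to at most $64B+1$. They contribute $O(B^{21/20})$. Averaging
over $y$, and using the exponential tail of $\xi$ and the bound $e<2^{K+1}$, we
get $E(\Err_\infty)=O(2^{21K})$.
\end{proof}

We turn to the lower bounds, which we first prove in a finite game. The opponent
alternates between tossing coins and disclosing the next piece of a hidden string.
It may, once, disclose a piece early, when coin tosses are expected. The pursuer
can tell the difference only by finding out something about that piece in advance,
and it cannot afford to do so for every piece.

Let $L\ge4$ be a power of $2$, and divide the first $n=2L^3$ rounds into
consecutive blocks $A_1,B_1,\ldots,A_{L^2},B_{L^2}$ of $L$ rounds each. Order
$\Theta=\{0,1\}^{L^3}$ lexicographically, and split each $\theta\in\Theta$ into
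pieces $\theta^1,\ldots,\theta^{L^2}$ of length $L$. We define nonadaptive
opponents as follows.
\begin{itemize}
\item $p_{\theta,0}$ tosses fair coins in every $A_j$ and outputs $\theta^j$ in
$B_j$. After round $n$ it outputs zeros.
\item For $1\le j\le L^2$, $p_{\theta,j}$ agrees with $p_{\theta,0}$ before $A_j$,
outputs $\theta^j$ in $A_j$, and outputs zeros afterwards.
\end{itemize}
These must be defined on all histories. In a round in which a digit of $\theta$ is
due, let $u$ be the string of the opponent's moves in the earlier such rounds. The
opponent outputs $1$ if and only if $u1$ is lexicographically at most the prefix of
$\theta$ of the same length. This rule produces the digits of $\theta$, and it
makes $p_{\theta,j}(h)$ nondecreasing in $\theta$ for all $j$ and $h$.

\begin{defi}
A \textbf{threshold player} chooses $\tau_t\in\Theta\cup\{\infty\}$ as a
measurable function of $h_{t-1},\rho_1,\ldots,\rho_t$. Against $p_{\theta,j}$, its
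move is $x_t=1$ if and only if $\tau_t\le\theta$.
\end{defi}

\begin{lemma}\label{L:threshold}
Let $c=10^{-5}$. Every threshold player has $E(\Err_n)\ge cL$ against some
$p_{\theta,j}$.
\end{lemma}

\begin{proof}
Suppose not. Draw $\theta$ uniformly and let the opponent be $p_{\theta,0}$. The
player's information $\F_t$ does not include $\theta$, while
$q_t=\Prob(\tau_t\le\theta\mid\F_{t-1},\theta)$. We write $H$ for entropy and
$\phi$ for the binary entropy function, both in nats.

\emph{Step 1: the player's own moves reveal little.} Given $\F_{t-1}$ and $y_t$,
the string $\theta$ is uniform on an interval $J$, because each observation either
is independent of $\theta$ or confines it to an interval. On $J$, the value $p_t$
is constant, being either $1/2$ or $y_t$.

Let $v$ be the fraction of $J$ lying strictly below $\tau_t$. Given $\rho_t$ as
well, $x_t$ has entropy $\phi(v)$. For $u\in(0,1)$, let $F(u)=\Prob(v<u)$, the
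probability being over $\rho_t$. This is the value of $q_t$ when $\theta$ is the
$\lceil u|J|\rceil$'th element of $J$. We have $\phi(v)=-\int_v^1\phi'$,
$\int_0^1\phi'=0$ and $\int_0^1(\phi')^2=\pi^2/3<4$. Therefore
\[
E_{\rho_t}\phi(v)=-\int_0^1\phi'(u)\bigl(F(u)-p_t\bigr)\,du
\le2\sqrt{E\bigl((q_t-p_t)^2\mid\F_{t-1},y_t\bigr)} .
\]
Taking expectations and using the Cauchy--Schwarz inequality again,
\begin{equation}\label{Eq:info}
\sum_{t\le n}H(x_t\mid\F_{t-1},y_t,\rho_t)\le2\sqrt{n\cdot cL}=2\sqrt{2c}\,L^2 .
\end{equation}

\emph{Step 2: some piece is rarely probed.} Let $\mathcal{G}_j$ be the player's
information at the end of $A_j$. The string $\theta$ is determined by $\F_n$.
Expand their mutual information, $L^3\ln2$, by the chain rule, revealing
$y_t,\rho_t,x_t$ in that order in each round. The tapes and the fair coins
contribute nothing. The opponent's moves in $B_j$ contribute at most
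$H(\theta^j\mid\mathcal{G}_j)$. So \eqref{Eq:info} gives
\[
\sum_{j=1}^{L^2}\bigl(L\ln2-H(\theta^j\mid\mathcal{G}_j)\bigr)\le2\sqrt{2c}\,L^2 .
\]

Let $Q_j$ be the interval of strings that begin with $\theta^1\cdots\theta^{j-1}$
followed by $01$ or $10$. Say that $j$ is \emph{probed} if some threshold chosen by
the end of $A_j$ lies in $Q_j$. This event is determined by $\mathcal{G}_j$.
Comparison with such a threshold rules out either $00$ or $11$ as the start of
$\theta^j$. The $j$'th summand is therefore at least
$\ln(4/3)\,\Prob(j\text{ is probed})$, and we can fix a $j$ with
\[
\Prob(j\text{ is probed})\le2\sqrt{2c}/\ln(4/3)<1/16 .
\]

\emph{Step 3: the player fails against $p_{\theta,j}$.} Define an auxiliary play,
up to the end of $A_j$. Before $A_j$ the opponent moves as above, and in $A_j$ it
outputs an independent uniform string $z$. All thresholds are compared with the
least element of $Q_j$ in place of $\theta$. This play depends on $\theta$ only
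through $\theta^1,\ldots,\theta^{j-1}$. Let $Z$ be the event that $j$ is probed
in it.

First take $z$ to be the coin tosses of $p_{\theta,0}$ in $A_j$. The event
$\theta\in Q_j$ has probability $1/2$ and is independent of the auxiliary play. On
this event, the real and auxiliary plays agree until a threshold falls in $Q_j$.
Hence $\Prob(Z)\le1/8$.

Now take $z=\theta^j$ and let the opponent be $p_{\theta,j}$. The auxiliary play has
the same distribution as before. It equals the real play whenever $z$ starts with
$01$ or $10$ and $Z$ fails. Let $t$ be a round of $A_j$ other than the first two.
The bit $y_t$ is uniform, and is independent of the first two digits of $z$ and the
player's auxiliary move in round $t$, taken together. So with probability $1/4$,
$z$ starts with $01$ or $10$ and that move differs from $y_t$. In the real play,
then,
\[
E|q_t-p_t|=\Prob(x_t\ne y_t)\ge\tfrac14-\tfrac18=\tfrac18 ,
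\]
where the equality holds because $p_t=y_t$. Averaged over $\theta$, the expected
error against $p_{\theta,j}$ is at least $(L-2)/64>cL$, a contradiction.
\end{proof}

To transfer this to Turing machines, we let $\theta$ increase with the running time.

\begin{proof}[Proof of Theorems~\ref{T:exp}(b) and \ref{T:cube}(b)]
Fix a pursuer $\mathcal{P}$. Let $\mathcal{P}_s$ accept if and only if
$\mathcal{P}$ accepts within $s$ steps. The expected error of $\mathcal{P}_s$ over
$2L^3$ rounds against $p_{\theta,j}$ is a rational number, computable from $s$,
$\theta$ and $j$. As $s\to\infty$ it tends to the expected error of $\mathcal{P}$,
by bounded convergence over the tapes and the finitely many histories.

Consider the procedure that visits the elements of $\Theta$ in increasing order. At
$\theta$, it searches for an $s_\theta$, larger than all those found before, such
that $\mathcal{P}_{s_\theta}$ has expected error below $cL$ against every
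$p_{\theta,j}$. It moves on when it finds one.

Suppose that every search succeeds. Let $\tau_t$ be the least $\theta$ such that
$\mathcal{P}$ accepts its input in round $t$ within $s_\theta$ steps, or $\infty$
if there is none. Against $p_{\theta,j}$, this threshold player behaves exactly as
$\mathcal{P}_{s_\theta}$ does, contradicting Lemma~\ref{L:threshold}. So the
procedure remains forever at some $\theta^*$. By the convergence noted above,
$\mathcal{P}$ has expected error at least $cL$ against some $p_{\theta^*,j}$.

This opponent has a short description that does not mention $\theta^*$. On input
$h$, draw a uniform $u\in[0,1]$, run the procedure, and accept upon finding a
visited $\theta$ with $p_{\theta,j}(h)>u$. By monotonicity in $\theta$, the
acceptance probability is $p_{\theta^*,j}(h)$. The machine is specified by
$\mathcal{P}$, $\log L$ and $j\le L^2$, so
\[
K\le2\log L+2\log\log L+O(1).
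\]
For Theorem~\ref{T:exp}(b), take the largest $L$ for which this bound is at most
$k$. For Theorem~\ref{T:cube}(b), take the largest $L$ for which $2L^3$ is at most
the given number of rounds.
\end{proof}

\section{Feedback}\label{S:feedback}

Our pursuers see both moves. A classical predictor sees only $y_t$, and a player in
the main version of the game in \cite{BD} sees only $\delta_t$. In both of these
cases Theorem~\ref{T:halting} fails, even if $O(K)$ is replaced by an arbitrary
finite bound.

\begin{thm}\label{T:feedback}
Let $z_t=y_t$ for all $t$, or let $z_t=\delta_t$ for all $t$. Suppose that a
pursuer receives only $z_1,\ldots,z_{t-1}$ and its own tapes in round $t$. Then
some halting opponent, which itself uses only $z_1,\ldots,z_{t-1}$, forces
$E(\Err_\infty)=\infty$.
\end{thm}

\begin{proof}
We may assume that the expected error against a fair coin is finite. Against a fair
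coin, the $z_t$ are independent fair bits, independent of the pursuer's tapes.
Denote probability in this game by $\lambda$. Then $\lambda(q_t>1/4)$ is lower
semicomputable uniformly in $t$, and by our assumption
$\sum_t\lambda(q_t\le1/4)<\infty$. Given $d\ge1$, we can therefore effectively find
an interval $I_d$ of $2^d$ rounds, all later than round $d$, with
\[
\sum_{t\in I_d}\lambda(q_t\le1/4)<2^{-2^d-d-1}.
\]

Let $Z_d$ be the event that the first $1$ among the $z_t$ comes in round $d$. The
opponent tosses fair coins, except that on $Z_d$ it plays $0$ throughout $I_d$.
This is a halting opponent, and $\Prob(Z_d)=2^{-d}$.

On $Z_d$, the play is that against a fair coin, conditioned on $2^d$ specified
tosses being $0$. The conditioning multiplies probabilities by at most $2^{2^d}$.
Hence, with probability at least $2^{-d-1}$, the event $Z_d$ occurs and $q_t>1/4$
throughout $I_d$. The error is then at least $2^d/16$. So each of the disjoint
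events $Z_d$ contributes at least $1/32$ to $E(\Err_\infty)$.
\end{proof}

\section{Conclusions and further research}

When non-halting is a move and past moves are visible, a probabilistic Turing
machine can be complete in Solomonoff's sense. The cost depends on the opponent.
\begin{description}
\item[Halting or deterministic opponents] are learned with total expected error
$\Theta(K)$, the same order as for an incomputable learner.
\item[General nonadaptive opponents] are learned with total expected error
$2^{\Theta(K)}$. The exponential loss is due to computability alone.
\item[General adaptive opponents] are learned with almost surely finite total
error. At logarithmic complexity, the optimal expected error over $n$ rounds is
$n^{1/3+o(1)}$.
\end{description}

Three questions remain open. The first is the constant in the exponent of
Theorem~\ref{T:exp}. It lies between $1/2$ and $21$, and we have not tried to
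optimise the upper value. The second is whether one pursuer can have finite
\emph{expected} total error against every adaptive opponent; the proof of
Theorem~\ref{T:exp}(a) depends on conditioning on the opponent's whole output. The
third is whether Theorem~\ref{T:halting} holds for the squared Hellinger distance,
under which questions become expensive when $p_t$ is close to $0$ or $1$.

\end{document}
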